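\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\Cc}{\mathrm{C}}
\newcommand{\xb}{\bar{x}}
\newcommand{\ub}{\bar{u}}
\newcommand{\pb}{\bar{p}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{^{\mathsf{T}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Nonconvexified optimality criterion]{A nonconvexified optimality criterion for a $\W^{1,q}$-controlled sweeping process}
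\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract.}
Nour and Zeidan proved a weak maximum principle for $\Cc\times\W^{1,2}$-local minimizers of a controlled sweeping process. It involves the convex hull of the graphical closure of the limiting normal cone to the control set, and it requires this hull to be pointed. We treat $\Cc\times\W^{1,q}$-local minimizers, $1<q<\infty$, and sweeping sets defined by finitely many $\Cc^{1,1}$-inequalities with a diagonally dominant Gram matrix. We recover their conditions and obtain, for the same adjoint vector, a condition involving the \emph{limiting normal cone itself}. No constraint qualification on the controls is needed if the control set is an arbitrary fixed closed set, a closed set transported by a $\W^{1,q}$-motion, or a convex set with $\W^{1,q}$-dependence on time. Under pointedness, it suffices that the control set be little-H\"older of exponent $1-1/q$. Counterexamples show that little-H\"older cannot be relaxed to H\"older, that pointedness cannot be dropped for general Lipschitz moving control sets, and that $q=\infty$ must be excluded.

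\noindent\textbf{Keywords.} Controlled sweeping process; Sobolev controls; Necessary optimality conditions; Limiting normal cone; Exponential penalization.}

\section{Introduction}

The \emph{sweeping process} of Moreau \cite{Mor} is a differential inclusion driven by the normal cone to a moving set. Its right-hand side is neither bounded nor Lipschitz, and optimality conditions for its controlled versions are usually reached by approximation. Discrete approximations are used, for instance, in \cite{CM,CMNP}. The exponential penalization of de Pinho, Ferreira and Smirnov \cite{PFS} has produced maximum principles for \emph{measurable} controls in increasing generality \cite{NZ22,PFS2,NZ24,CZ}; see also \cite{BBR} for free end-times.

This paper concerns controls $u$ that belong to a \emph{Sobolev space} and satisfy $u(t)\in U(t)$ for all $t$, with local optimality measured in the Sobolev norm. Needle variations are then unavailable, and the principles for measurable controls do not apply: the Hamiltonian need not even have a local maximum at the optimal control (Remark \ref{rem:smooth}). To our knowledge, the best result for this problem with general control sets is that of Nour and Zeidan \cite[Theorem 2.2]{NZ}, which extends \cite{NZ23} to perturbations that are measurable in time. They regard $u$ as an additional state and $u(t)\in U(t)$ as a state constraint. For a local minimizer $(\xb,\ub)$ they obtain
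\begin{equation}\label{old}
\bar\omega(t)\tr\pb(t)\in\conv\bar N^L_{U(t)}(\ub(t)),\qquad t\in[0,1]\ \text{a.e.},
\end{equation}
where $\pb$ is the adjoint vector, $\bar\omega$ is a generalized Jacobian of the perturbation $f$ with respect to $u$, and $\bar N^L$ is the graphical closure of the limiting normal cone. They assume that $U(\cdot)$ is bounded and lower semicontinuous, and that the cone in \eqref{old} is \emph{pointed}. Pointedness excludes every control set with empty interior, such as a sphere or a complementarity set. Moreover, the convex hull lets nonoptimal controls pass the test at reentrant corners.

Our goal is to remove these two restrictions where this is possible. Let the controls be in $\W^{1,q}$ with $1<q<\infty$. When $f$ is continuously differentiable in $u$, our main result gives
\begin{equation}\label{new}
\bar\omega(t)\tr\pb(t)\in N^L_{U(t)}(\ub(t)),\qquad t\in[0,1]\ \text{a.e.},
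\end{equation}
in each of the following cases:
\begin{itemize}
\item $U(t)$ is an arbitrary fixed closed set, or such a set transported by a $\W^{1,q}$-motion;
\item the cone in \eqref{old} is pointed and $U(\cdot)$ is little-H\"older of exponent $1-1/q$;
\item $U(t)$ is convex and its Hausdorff variation is dominated by a $\W^{1,q}$-function.
\end{itemize}
For semialgebraic sets the limiting cone can then be replaced by the Fr\'echet cone. When $f$ is only Lipschitz, \eqref{new} holds for some element of the generalized Jacobian, which may differ from the one used in the adjoint equation. The same multipliers satisfy \eqref{old} at almost every time at which the cone is pointed, with no further assumption on the closed sets $U(t)$. Hence \cite[Theorem 2.2]{NZ} is a special case. The restrictions just listed are justified by counterexamples. In particular, under the hypotheses of \cite{NZ} the convex hull can be deleted if $U(\cdot)$ is little-H\"older of exponent $1/2$, and in general it cannot if $U(\cdot)$ is only H\"older of exponent $1/2$.

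The new tool is a variation that we call an \emph{excursion}. During a time of order $h$, the control runs a distance of order $h^{1-1/q}$ along an arc in the control set and comes back along the same arc. The arc is supplied by the viability theorem, in the spirit of the descent curves of \cite{DIL}. The other ingredients are known. We use the penalization of \cite{PFS} in the interior form of \cite{NZ22}. The diagonal dominance hypothesis on the sweeping set, and its use in bounding the adjoint vector, come from \cite{NZ24,PFS2,CZ}. The use of finite packets of variations and our treatment of the endpoint constraint are classical; see \cite{DO} and \cite{Cl}.

Section \ref{sec:main} contains the notations, the problem, the hypotheses and the main theorem. The proof occupies Section \ref{sec:proof}. Section \ref{sec:ex} gives an application and three counterexamples.

\section{Main result}\label{sec:main}

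\subsection{Basic notations}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, $B_\varrho(z)$ and $\bar B_\varrho(z)$ are the open and closed balls, and $\bar B:=\bar B_1(0)$. We set $\|u\|_{1,q}:=\|u\|_\infty+\|\dot u\|_q$.
\item For sets $A,A'$, we put $|A|:=\sup_{a\in A}\|a\|$ and $\exc(A,A'):=\sup_{a\in A}d(a,A')$. The Hausdorff distance is $d_H$.
\item For a closed set $Y$ and $y\in Y$, the contingent cone is $T_Y(y)$. Its polar $\hat N_Y(y)$ is the Fr\'echet normal cone. The limiting and Clarke normal cones are $N^L_Y(y)$ and $N_Y(y)$, and $\partial^L$ is the limiting subdifferential; see \cite{RW}.
\item $\bar N^L_{U(t)}(v)$ is the set of limits of vectors $a_j\in N^L_{U(t_j)}(v_j)$ with $v_j\in U(t_j)$ and $(t_j,v_j)\to(t,v)$.
\item Let $z\in\cl\inte Y$ and let $G$ be Lipschitz on a neighborhood of $z$ in $Y$. We denote by $\partial^\varrho_\ell G(z)$ the smallest closed convex set containing the Jacobian of $G$ at almost every point of $B_\varrho(z)\cap\inte Y$. We set $\partial_\ell G(z):=\bigcap_{\varrho>0}\partial^\varrho_\ell G(z)$, a nonempty compact convex set, and we write $\partial^2_\ell$ for $\partial_\ell\nabla$. For scalar $G$, the set $\partial^L_\ell G(z)$ consists of the limits of $a_j\in\partial^LG(z_j)$ with $z_j\in\inte Y$ and $z_j\to z$. These sets are contained in their namesakes relative to $\inte Y$ in \cite{NZ22,NZ23,NZ}.
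\end{itemize}

\subsection{Statement of the problem $(P)$ and hypotheses}
Fix $1<q<\infty$ and put $\beta:=1-1/q\in(0,1)$. Let
\begin{gather*}
C(t):=\{x\in\R^n:\psi_i(t,x)\le0,\ i=1,\dots,r\},\\
\mathcal W:=\{u\in\W^{1,q}([0,1];\R^m):u(t)\in U(t)\ \ \forall t\in[0,1]\},
\end{gather*}
where the functions $\psi_i$ are continuous. The problem is
\[
\begin{array}{l}
(P)\colon\ \text{Minimize } g(x(0),x(1))\ \text{ over }(x,u)\in\W^{1,1}([0,1];\R^n)\times\mathcal W\ \text{ such that}\\[4pt]
\qquad\begin{cases}
(D)\quad \dot x(t)\in f(t,x(t),u(t))-\nabla\Phi(x(t))-N_{C(t)}(x(t)),\quad t\in[0,1]\text{ a.e.},\\
x(t)\in C(t)\ \ \forall t\in[0,1],\qquad (x(0),x(1))\in S.
\end{cases}
\end{array}
\]
An admissible pair $(\xb,\ub)$ is a \emph{$\Cc\times\W^{1,q}$-local minimizer} if, for some $\delta>0$, it is optimal among the admissible pairs with $\|x-\xb\|_\infty\le\delta$ and $\|u-\ub\|_{1,q}\le\delta$. We assume that the following hold for some $\rho,M>0$. Here and below, $\nabla\psi_i$ is the gradient in $x$.
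\begin{enumerate}[label=\textbf{H\arabic*}:]
\item The function $f$ is measurable in $t$. For a.e.\ $t$, the map $f(t,\cdot,\cdot)$ is bounded by $M$ and $M$-Lipschitz on $[C(t)\cap\bar B_\rho(\xb(t))]\times\bar B_\rho(\ub(t))$.
\item Each $\psi_i$ and $\nabla\psi_i$ is $M$-Lipschitz on $\{(t,x):\|x-\xb(t)\|\le\rho\}$. For every $t$, with $I(t):=\{i:\psi_i(t,\xb(t))=0\}$, there are weights $w_i>0$ such that, at $(t,\xb(t))$,
\[
\sum_{i\in I(t)\setminus\{j\}}w_i|\ip{\nabla\psi_i}{\nabla\psi_j}|<w_j\|\nabla\psi_j\|^2,\qquad\forall j\in I(t).
\]
\item The gradient $\nabla\Phi$ is bounded by $M$ and $M$-Lipschitz on each ball $\bar B_\rho(\xb(t))$.
\item The set $S\subset C(0)\times\R^n$ and the sets $U(t)\subset\R^m$ are closed.
\item The function $g$ is Lipschitz on a neighborhood of $(\xb(0),\xb(1))$ in $C(0)\times C(1)$.
\end{enumerate}
For $r=1$, the inequality in (H2) just says that the active gradient is nonzero. The generalized derivatives of $f(t,\cdot,\cdot)$ are taken relative to $C(t)\times\R^m$, those of $\nabla\Phi$ and $\nabla\psi_i(t,\cdot)$ relative to $C(t)$, and those of $g$ relative to $C(0)\times C(1)$. We set
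\[
\Omega(t):=\{\omega\in\R^{n\times m}:(\zeta,\omega)\in\partial_\ell f(t,\xb(t),\ub(t))\text{ for some }\zeta\in\R^{n\times n}\}.
\]

The next properties are \emph{not} standing hypotheses. Let $\tau\in(0,1)$. We say that \textbf{(CQ)} holds at $\tau$ if $\conv\bar N^L_{U(\tau)}(\ub(\tau))$ is pointed. We say that $\tau$ is a \emph{regular time} if one of the following holds for some $I=[\tau,\tau']$ with $\tau'>\tau$, some $V=U(\tau)\cap\bar B_\e(\ub(\tau))$ with $\e>0$, and some $\varpi\in L^q(I)$.
\begin{enumerate}[label=\textbf{U\arabic*}:]
\item There is $\Theta\colon I\times V\to\R^m$ with $\Theta(\tau,\cdot)=\mathrm{id}$ such that, for $t\le t'$ in $I$ and $v\in V$,
\[
\ub(t)\in\Theta(t,V)\subset U(t),\qquad\|\Theta(t',v)-\Theta(t,v)\|\le\textstyle\int_t^{t'}\varpi,
\]
and the Lipschitz constant of $\Theta(t,\cdot)-\mathrm{id}$ tends to $0$ as $t\downarrow\tau$.
\item (CQ) holds at $\tau$, and $\exc(V,U(t))=o((t-\tau)^\beta)$ as $t\downarrow\tau$.
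\item The sets $U(t)$, $t\in I$, are convex, and $d_H(U(t),U(t'))\le\int_t^{t'}\varpi$ for $t\le t'$ in $I$.
\end{enumerate}

\begin{remark}
Condition (U1) holds at every $\tau$ if $U(\cdot)$ is a constant closed set. More generally, it holds if $U(t)=a(t)+A(t)U_0$, where $U_0$ is closed, $a$ and $A$ are in $\W^{1,q}$, and each matrix $A(t)$ is invertible. Indeed, take $\Theta(t,v):=a(t)+A(t)A(\tau)^{-1}(v-a(\tau))$.
\end{remark}

We now define the variations. Let $b_{\tau,h}$ be the tent function of height $1$ with support $[\tau+h,\tau+3h]$, so that $\int b_{\tau,h}=h$ and $\|\dot b_{\tau,h}\|_q=2^{1/q}h^{-\beta}$.

\begin{definition}
A nonempty compact convex set $F\subset\R^m$ is an \emph{excursion set} at $\tau\in(0,1)$ if, for all small $h>0$ and all $s\in[0,h^\beta]$, there are controls $u_{h,s}\in\mathcal W$ such that:
\begin{enumerate}[label=(E\arabic*)]
\item $u_{h,s}=\ub$ outside $(\tau,\tau+4h)$;
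\item $u_{h,s'}(t)-u_{h,s}(t)\in(s'-s)\,b_{\tau,h}(t)F$ for all $t$ and all $s\le s'$;
\item $\|\dot u_{h,s}-\dot{\ub}\|_q\le\e(h)+Lsh^{-\beta}$, where $L$ is a constant and $\e(h)\to0$ as $h\downarrow0$.
\end{enumerate}
\end{definition}

The set $\{0\}$ is always an excursion set, and so is every compact convex set containing an excursion set.

\subsection{Statement of the main result}
Conditions $(i)$--$(vi)$ below have the form of those in \cite{NZ}. Conditions $(vii)$ and $(viii)$ are the new ones.

\begin{theorem}[Necessary optimality conditions]\label{main}
Let $1<q<\infty$, and let $(\xb,\ub)$ be a $\Cc\times\W^{1,q}$-local minimizer for $(P)$ satisfying \textnormal{(H1)--(H5)}. There exist $\lambda\ge0$, $\pb\in BV([0,1];\R^n)$, functions $\bar\xi_i\in L^\infty([0,1];\R^+)$, finite signed Radon measures $\bar\nu_i$ supported in $\{t:\psi_i(t,\xb(t))=0\}$, and bounded measurable selections
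\[
(\bar\zeta,\bar\omega)(t)\in\partial_\ell f(t,\xb(t),\ub(t)),\qquad\bar\theta(t)\in\partial^2_\ell\Phi(\xb(t)),\qquad\bar\vartheta_i(t)\in\partial^2_\ell\psi_i(t,\xb(t))\quad\text{a.e.},
\]
for $i=1,\dots,r$, with the following properties.
\begin{enumerate}[label=$(\roman*)$]
\item \textbf{(The admissible equation)}
\[
\dot{\xb}=f(t,\xb,\ub)-\nabla\Phi(\xb)-\textstyle\sum_i\bar\xi_i\nabla\psi_i(t,\xb)\quad\text{a.e.}
\]
\item \textbf{(The nontriviality condition)} $\ \|\pb(1)\|+\lambda=1$.
\item \textbf{(The adjoint equation)} Tested against continuous functions on $[0,1]$,
\[
d\pb=\Big(\bar\theta-\bar\zeta\tr+\sum_i\bar\xi_i\bar\vartheta_i\Big)\pb\,dt+\sum_i\nabla\psi_i(t,\xb)\,d\bar\nu_i.
\]
\item \textbf{(The complementary slackness conditions)} For each $i$,
\[
\bar\xi_i\,\psi_i(t,\xb)=0\quad\text{and}\quad\bar\xi_i\ip{\nabla\psi_i(t,\xb)}{\pb}=0\quad\text{a.e.}
\]
\item \textbf{(The transversality condition)}
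\[
(\pb(0),-\pb(1))\in\lambda\,\partial^L_\ell g(\xb(0),\xb(1))+N^L_S(\xb(0),\xb(1)).
\]
\item \textbf{(The convexified condition)} For a.e.\ $t$ at which \textnormal{(CQ)} holds,
\[
\bar\omega(t)\tr\pb(t)\in\conv\bar N^L_{U(t)}(\ub(t)).
\]
\item \textbf{(The excursion condition)} For a.e.\ $t$ and every excursion set $F$ at $t$,
\[
\min\{\ip{\pb(t)}{\omega v}:\omega\in\Omega(t),\ v\in F\}\le0.
\]
\item \textbf{(The nonconvexified condition)} For a.e.\ regular time $t$,
\[
\omega\tr\pb(t)\in N^L_{U(t)}(\ub(t))\quad\text{for some }\omega\in\Omega(t).
\]
For a.e.\ regular time $t$ at which $\Omega(t)$ is a singleton and $U(t)$ is semialgebraic, we have $\bar\omega(t)\tr\pb(t)\in\hat N_{U(t)}(\ub(t))$.
\end{enumerate}
If $S=C_0\times\R^n$, then $\lambda>0$.
\end{theorem}

\begin{remark}\label{rem:smooth}
If $\nabla_uf(t,\cdot,\cdot)$ exists and is continuous, then $\Omega(t)=\{\bar\omega(t)\}$ and $(viii)$ gives \eqref{new} at regular times. The Fr\'echet cone cannot be used for all closed sets. For instance, let $U=\{0\}\cup\{1/j:j\ge1\}$, $\dot x=u$, $x(0)=0$ and $g=-x(1)$, with an inactive sweeping set. Every control in $\mathcal W$ is constant. Adding the constraint $y(1)=0$, where $\dot y=u$ and $y(0)=0$, would make the problem abnormal, so we replace the equation for $x$ by $\dot x=(t-\frac12)u$ instead and keep the endpoint free. All controls then have cost $0$, so $\ub=0$ is optimal. Yet $\bar\omega(t)\tr\pb(t)=\lambda(t-\frac12)\notin\hat N_U(0)=(-\infty,0]$ for $t>\frac12$. At these times the Hamiltonian has no local maximum on $U$ at $\ub(t)$.
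\end{remark}

\begin{remark}
The problem of \cite{NZ} is the case $q=2$, $r=1$, $C$ fixed and compact, and $S=C_0\times C_1$. Its subdifferential term satisfies $\partial\varphi=\nabla\Phi+N_C$ by \cite[Remark 2.1]{NZ}. Its hypotheses imply (H1)--(H5), and (CQ) at all times, so $(i)$--$(vi)$ give the conclusions of \cite[Theorem 2.2]{NZ}. The maximization formula stated there for lower semicontinuous and uniformly prox-regular $U(\cdot)$ follows as well, since the cone in $(vi)$ is then the proximal normal cone.

For fixed $C$, adding $\|\dot x-\dot{\xb}\|_2\le\delta$ to the definition of a local minimizer, as in \cite{NZ23}, does not enlarge the class. Indeed, solutions of $(D)$ near $\xb$ satisfy $\|\dot x\|^2=\ip{f(t,x,u)-\nabla\Phi(x)}{\dot x}$ a.e. If admissible pairs $(x_j,u_j)$ converge uniformly to $(\xb,\ub)$, then $\dot x_j\to\dot{\xb}$ weakly in $L^2$ and $\|\dot x_j\|_2\to\|\dot{\xb}\|_2$, so the convergence is strong.
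\end{remark}

\section{Proof of the main result}\label{sec:proof}

The proof has four steps. The letter $K$ denotes constants that depend only on the data and on $(\xb,\ub)$.

\subsection*{Step 1: Construction of excursions}
Let $\mathcal P(\tau)$ be the set of all $d\in\R^m$ such that $\ip ad<0$ for every nonzero $a\in\bar N^L_{U(\tau)}(\ub(\tau))$. Under (CQ), the convex hull of the unit vectors of this closed cone is compact and does not contain $0$. Consequently,
\begin{equation}\label{polar}
\mathcal P(\tau)\text{ is nonempty and open, and its polar is }\conv\bar N^L_{U(\tau)}(\ub(\tau)).
\end{equation}
The first lemma is a uniform version of a standard property of epi-Lipschitz sets.

\begin{lemma}\label{inward}
Let $D\subset\mathcal P(\tau)$ be compact. There is $\e>0$ such that $v+\sigma D\subset U(t)$ whenever $|t-\tau|\le\e$, $v\in U(t)\cap\bar B_\e(\ub(t))$ and $0\le\sigma\le\e$.
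\end{lemma}

\begin{proof}
By compactness and the definition of $\bar N^L$, we have $\ip ad\le0$ for all $d\in D$ and $a\in N^L_{U(t)}(y)$ when $(t,y)$ lies in some neighborhood of $(\tau,\ub(\tau))$. Let $\phi(\sigma)$ be the squared distance from $v+\sigma d$ to $U(t)$, and let $y$ be a nearest point. For $\e$ small, $(t,y)$ lies in that neighborhood. Since $v+\sigma d-y\in N^L_{U(t)}(y)$, we get for $h>0$
\[
\phi(\sigma+h)\le\|v+\sigma d+hd-y\|^2\le\phi(\sigma)+h^2\|d\|^2 .
\]
So the Lipschitz function $\phi$ is nonincreasing on $[0,\e]$, and $\phi(0)=0$.
\end{proof}

The next lemma plays the role of a separation theorem for the nonconvex cone $N^L$.

\begin{lemma}\label{arc}
Let $Y\subset\R^m$ be closed, let $y_0\in Y$, and let $A$ be a nonempty compact convex set with $A\cap N^L_Y(y_0)=\emptyset$. There are a compact convex set $F$ and a Lipschitz arc $\Gamma\colon[0,\sigma_0]\to Y$, $\sigma_0>0$, such that
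\[
\Gamma(0)=y_0,\qquad\Gamma'\in F\ \text{ a.e.},\qquad\ip av\ge1\quad\forall(a,v)\in A\times F.
\]
\end{lemma}

\begin{proof}
As $N^L_Y$ has closed graph, there is $c>0$ such that $d(a,N^L_Y(y))>c$ for all $a\in A$ and $y\in Y\cap B_c(y_0)$. Fix such a point $y$. The convex function
\[
y'\longmapsto\max_{a\in A}\ip a{y-y'}+c\|y'-y\|
\]
has subdifferential $-A+c\bar B$ at $y$, and $0\notin-A+c\bar B+N^L_Y(y)$. By Fermat's rule, $y$ is not a local minimizer of this function on $Y$. Hence there are $y_j\to y$ in $Y$ with $\min_{a\in A}\ip a{y_j-y}>c\|y_j-y\|$. A cluster point of $(y_j-y)/(c\|y_j-y\|)$ belongs to $T_Y(y)$ and to
\[
F:=\{v:\|v\|\le1/c,\ \ip av\ge1\ \ \forall a\in A\}.
\]
The viability theorem \cite[Chapter 4, Section 2]{AC} states that if a compact convex set $F$ meets the contingent cone of a locally compact set at each of its points, then $\Gamma'\in F$ has a local solution in that set from every initial point. We apply it to $Y\cap B_c(y_0)$.
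\end{proof}

\begin{lemma}\label{excursion}
Let $\e'>0$.
\begin{enumerate}[label=$(\alph*)$]
\item Assume \textnormal{(U1)} or \textnormal{(U2)} at $\tau$. Let $F$ be compact and convex, and let $\Gamma\colon[0,\sigma_0]\to U(\tau)$ be Lipschitz, with $\sigma_0>0$, $\Gamma(0)=\ub(\tau)$ and $\Gamma'\in F$ a.e. Then $F+\e'\bar B$ is an excursion set at $\tau$.
\item Assume \textnormal{(U3)} at $\tau$. Then $\bar B_{\e'}(y_0-\ub(\tau))$ is an excursion set at $\tau$ for every $y_0\in U(\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $b:=b_{\tau,h}$. We define $u_{h,s}$ on $[\tau,\tau+4h]$ and set it equal to $\ub$ elsewhere. In part $(a)$, for $h$ small and $s\le s'\le h^\beta$, we have $\Gamma(sb(t))\in V$ and
\begin{equation}\label{gamma}
\Gamma(s'b)-\Gamma(sb)\in(s'-s)\,bF,\qquad\big\|\tfrac{d}{dt}\Gamma(sb)\big\|_q\le2|F|\,sh^{-\beta}.
\end{equation}

\emph{Case} (U1). For $t$ close to $\tau$, the map $\Theta(t,\cdot)-\mathrm{id}$ is $\frac12$-Lipschitz. So there is a unique $\bar v(t)\in V$ with $\Theta(t,\bar v(t))=\ub(t)$. We have $\bar v(\tau)=\ub(\tau)$ and, for $t\le t'$,
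\[
\|\bar v(t')-\bar v(t)\|\le2\|\Theta(t',\bar v(t'))-\Theta(t',\bar v(t))\|\le2\textstyle\int_t^{t'}(\|\dot{\ub}\|+\varpi).
\]
Thus $\bar v\in\W^{1,q}$. Define $u_{h,s}(t):=\Theta(t,v_{h,s}(t))\in U(t)$, where
\[
v_{h,s}(t):=\begin{cases}\Gamma(sb(t)),&t\in[\tau,\tau+3h],\\ \bar v\big(\tau+4(t-\tau-3h)\big),&t\in[\tau+3h,\tau+4h].\end{cases}
\]
This control is continuous and agrees with $\ub$ at $\tau$ and at $\tau+4h$. For $h$ small, (E2) holds for $F+\e'\bar B$, by \eqref{gamma} and the last assumption in (U1). Moreover $\|\dot u_{h,s}\|\le\varpi+2\|\dot v_{h,s}\|$ a.e.\ on $[\tau,\tau+4h]$. The $L^q$-norms of $\varpi$, $\dot{\ub}$ and $\dot{\bar v}$ on this interval tend to $0$ with $h$, so (E3) follows from \eqref{gamma}.

\emph{Case} (U2). By \eqref{polar}, there is $d$ with $d+\bar B\subset\mathcal P(\tau)$. H\"older's inequality and (U2) give
\[
\mu(h):=\sup_{\tau\le t\le\tau+4h}\big\{\|\ub(t)-\ub(\tau)\|+\exc(V,U(t))\big\}=o(h^\beta).
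\]
Let $\tilde b$ be the trapezoid function with support $[\tau,\tau+4h]$ that equals $1$ on $[\tau+h,\tau+3h]$. Put
\[
u_{h,s}(t):=\ub(t)+\Gamma(sb(t))-\ub(\tau)+\mu(h)\tilde b(t)\,d .
\]
If $b(t)=0$, this point is $\ub(t)+\mu(h)\tilde b(t)d$. If $b(t)>0$, it lies in $v+\mu(h)(d+\bar B)$ for some $v\in U(t)$, and $\|v-\ub(t)\|=O(h^\beta)$. In both cases Lemma \ref{inward} gives $u_{h,s}(t)\in U(t)$ for $h$ small. Conditions (E2) and (E3) follow from \eqref{gamma} and from $\mu(h)h^{-\beta}\to0$.

\emph{Case} (U3). By Moreau's theorem \cite{Mor}, the convex sweeping process $-\dot y\in N_{U(t)}(y)$, $y(\tau)=y_0$, has a solution on $I$ with $y(t)\in U(t)$ and $\|\dot y\|\le\varpi$ a.e. The control $u_{h,s}:=\ub+sb\,(y-\ub)$ belongs to $\mathcal W$ by convexity. It satisfies (E2) by the continuity of $y-\ub$, and (E3) by the product rule.
\end{proof}

\subsection*{Step 2: The approximating dynamic and its adjoint}
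By (H2) and compactness, we can decrease $\rho$ and find $\eta>0$ and a finite partition of $[0,1]$ into compact intervals $J$ as follows. Each $J$ has an index set $I_J$ and weights $w_i\in(0,1]$ such that, for $t\in J$ and $\|x-\xb(t)\|\le\rho$,
\[
\psi_j\le-2\eta\ \ (j\notin I_J),\qquad w_j\|\nabla\psi_j\|^2-\sum_{i\in I_J\setminus\{j\}}w_i|\ip{\nabla\psi_i}{\nabla\psi_j}|\ge2\eta\ \ (j\in I_J).
\]
For all real numbers $a_j$, with sums taken over $I_J$, it follows that
\begin{equation}\label{dom}
\Big\langle\sum_iw_i\sgn(a_i)\nabla\psi_i,\sum_ja_j\nabla\psi_j\Big\rangle\ge\eta\sum_j|a_j|,\qquad\sum_j|a_j|\le K\Big\|\sum_ja_j\nabla\psi_j\Big\|.
\end{equation}
In particular, the active gradients are linearly independent. Hence, within $B_\rho(\xb(t))$, they generate $N_{C(t)}$, and $\inte C(t)$ is given by the strict inequalities and is dense in $C(t)$.

There are therefore unique measurable $\bar\xi_i\ge0$ satisfying $(i)$ and $\bar\xi_i\psi_i(t,\xb)=0$. They are bounded. Indeed, $\frac d{dt}\psi_i(t,\xb(t))=0$ a.e.\ on the set where $i$ is active, so $|\ip{\nabla\psi_i}{\dot{\xb}}|\le M$ a.e.\ there. By $(i)$ and \eqref{dom}, the vector $R:=\sum_i\bar\xi_i\nabla\psi_i$ then satisfies $\|R\|^2\le2M\|R\|+M\sum_i\bar\xi_i\le K\|R\|$.

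For $\gamma$ large, let $f^\gamma$, $\Phi^\gamma$, $\psi_i^\gamma$ be the convolutions, in $(x,u)$ or in $x$, with a smooth probability density supported in the ball of radius $1/\gamma$. We use them only on the relatively open set
\[
O_\gamma:=\big\{(t,x,u):\|x-\xb(t)\|<\tfrac\rho2,\ \|u-\ub(t)\|<\tfrac\rho2,\ \psi_i^\gamma(t,x)<-\tfrac{3M}{\gamma}\ \ \forall i\big\}.
\]
There $\bar B_{1/\gamma}(x)\subset\inte C(t)$, so only interior values of the data are involved. The functions $f$, $\nabla\Phi$, $\psi_i$, $\nabla\psi_i$ differ from their convolutions by at most $M/\gamma$. Thus, for $\gamma$ large, \eqref{dom} also holds for the $\psi_i^\gamma$, and $\gamma^2e^{\gamma\psi_j^\gamma}\le1$ for $t\in J$ and $j\notin I_J$.

Choose $d_0$ with $\ip{\nabla\psi_i(0,\xb(0))}{d_0}=2$ for all $i\in I(0)$. The approximating dynamic is
\[
(D_\gamma)\quad\begin{cases}\dot x=f^\gamma(t,x,u)-\nabla\Phi^\gamma(x)-\sum_i\xi_i\nabla\psi_i^\gamma(t,x),\qquad\xi_i:=\gamma e^{\gamma\psi_i^\gamma(t,x)},\\ x(0)=c-\gamma^{-1/2}d_0.\end{cases}
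\]
For $\delta_0>0$, let $\mathcal D$ be the set of all $(c,u)\in C(0)\times\Cc([0,1];\R^m)$ with $\|c-\xb(0)\|\le\delta_0$ and $\|u-\ub\|_\infty\le\delta_0$.

\begin{lemma}\label{state}
There are $\delta_0,\Xi>0$ such that, for all large $\gamma$ and all $(c,u)\in\mathcal D$, the system $(D_\gamma)$ has a solution $X_\gamma(c,u)$ on $[0,1]$ that stays in $O_\gamma$ and satisfies $\sum_i\xi_i\le\Xi$. As $\gamma\to\infty$, it converges uniformly, and uniformly in $(c,u)\in\mathcal D$, to a solution $X(c,u)$ of $(D)$ starting from $c$. Moreover, $X(\xb(0),\ub)=\xb$ and
\begin{equation}\label{lip}
\|X(c,u)-X(c',u')\|_\infty\le K(\|c-c'\|+\|u-u'\|_1).
\end{equation}
\end{lemma}

\begin{proof}
For $\delta_0$ small and $\gamma$ large, we have $\psi_i(0,x(0))\le-\gamma^{-1/2}$ for all $i$. So the solution starts in $O_\gamma$, and $\sigma:=\sum_i\xi_i$ satisfies $\sigma(0)\le1$. Put $R:=\sum_i\xi_i\nabla\psi_i^\gamma$. While the solution is in $O_\gamma$, \eqref{dom} gives $\sigma\le K(1+\|R\|)$, and
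\[
\gamma^{-1}\dot\sigma\le M\sigma+\ip R{\dot x}\le M\sigma+2M\|R\|-\|R\|^2 .
\]
Hence there is $\Xi>1$, independent of $\gamma$, such that $\dot\sigma<0$ a.e.\ where $\sigma\ge\Xi$. Thus $\sigma\le\Xi$, and $\psi_i^\gamma\le-\gamma^{-1}\ln(\gamma/\Xi)\le-4M/\gamma$ along the solution. We enlarge $\Xi$ so that it also bounds the $\bar\xi_i$.

Call an absolutely continuous arc $x$, with $x(t)\in C(t)\cap\bar B_{\rho/2}(\xb(t))$, an \emph{$\e$-solution} for $u$ if there are measurable $\xi_i$ with values in $[0,\Xi]$ such that
\[
\Big\|\dot x-f(t,x,u)+\nabla\Phi(x)+\sum_i\xi_i\nabla\psi_i(t,x)\Big\|\le\e,\qquad\xi_i|\psi_i(t,x)|\le\e\quad\text{a.e.}
\]
The arc $\xb$ is a $0$-solution. Since $\xi_i|\psi_i^\gamma|=\gamma^{-1}\xi_i\ln(\gamma/\xi_i)$, the solution of $(D_\gamma)$ is an $\e$-solution with $\e=K\gamma^{-1}\ln\gamma$. For two $\e$-solutions $x,x'$ with controls $u,u'$, Taylor's formula gives
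\[
\xi_i\ip{\nabla\psi_i(t,x)}{x'-x}\le\xi_i\big(\psi_i(t,x')-\psi_i(t,x)+M\|x-x'\|^2\big)\le\e+K\|x-x'\|^2,
\]
and the same holds with $x$ and $x'$ exchanged. Therefore
\[
\tfrac d{dt}\|x-x'\|^2\le K\big(\|x-x'\|^2+\|x-x'\|\,\|u-u'\|+\e\big).
\]
Gronwall's lemma, applied to $(\|x-x'\|^2+\e)^{1/2}$, yields
\begin{equation}\label{compare}
\|x(t)-x'(t)\|\le K\big(\|x(0)-x'(0)\|+\|u-u'\|_1+\sqrt\e\big)
\end{equation}
for $\e>0$, and hence also for $\e=0$.

Taking $x'=\xb$, we see that for $\delta_0$ small and $\gamma$ large the solution of $(D_\gamma)$ stays within $\rho/4$ of $\xb$. So it cannot leave $O_\gamma$, and it exists on $[0,1]$. By \eqref{compare}, the family $(X_\gamma)$ is uniformly Cauchy. Passing to weak* limits of the $\xi_i$, we find that its limit is a $0$-solution, and hence solves $(D)$. The last two assertions are \eqref{compare} with $\e=0$.
\end{proof}

Along $x=X_\gamma(c,u)$, put $\zeta:=\nabla_xf^\gamma$, $\omega:=\nabla_uf^\gamma$, $\theta:=\nabla^2\Phi^\gamma$ and $\vartheta_i:=\nabla^2\psi_i^\gamma$. These matrices have operator norm at most $M$. The adjoint equation of $(D_\gamma)$ is
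\begin{equation}\label{adj}
\dot p=\Big(\theta-\zeta\tr+\sum_i\xi_i\vartheta_i\Big)p+\sum_i\gamma\xi_im_i\nabla\psi_i^\gamma,\qquad m_i:=\ip{\nabla\psi_i^\gamma(t,x)}{p}.
\end{equation}

\begin{lemma}\label{adjoint}
Every solution of \eqref{adj} satisfies
\[
\|p\|_\infty+\|\dot p\|_1+\textstyle\sum_i\|\gamma\xi_im_i\|_1\le K\|p(1)\|.
\]
\end{lemma}

\begin{proof}
We have $\frac12\frac d{dt}\|p\|^2\ge-K\|p\|^2+\sum_i\gamma\xi_im_i^2\ge-K\|p\|^2$, which bounds $\|p\|_\infty$. The maps $t\mapsto\nabla\psi_i^\gamma(t,x(t))$ are $K$-Lipschitz. Hence, on an interval $J$ of the partition,
\[
\Big|\dot m_i-\sum_{j\in I_J}\gamma\xi_jm_j\ip{\nabla\psi_i^\gamma}{\nabla\psi_j^\gamma}\Big|\le K\|p(1)\|.
\]
Applying \eqref{dom} with $a_j=\gamma\xi_jm_j$, we obtain
\[
\frac d{dt}\sum_{i\in I_J}w_i|m_i|\ge\eta\sum_{j\in I_J}\gamma\xi_j|m_j|-K\|p(1)\|\quad\text{a.e. on }J.
\]
We integrate over each $J$ and recall that $\gamma\xi_j\le1$ for $j\notin I_J$. This bounds $\|\gamma\xi_im_i\|_1$, and then \eqref{adj} bounds $\|\dot p\|_1$.
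\end{proof}

\subsection*{Step 3: Finite-dimensional approximating problems}
\emph{Choice of the variations.} Let $\Omega^\varrho(t)$ be the projection of $\partial^\varrho_\ell f(t,\xb(t),\ub(t))$ on the $\omega$-component. Its support function is an essential supremum of jointly measurable functions, so it is measurable in $t$ by Fubini's theorem. The compact sets $\Omega^\varrho(t)$ decrease to $\Omega(t)$ as $\varrho\downarrow0$. Thus the functions $\Delta_l(t):=\exc(\Omega^{1/l}(t),\Omega(t))$, for integers $l>1/\rho$, are bounded and measurable, and they decrease to $0$ a.e.

Let $\mathcal G\subset(0,1)$ be the set of points at which $\Delta_l\to0$ and which are Lebesgue points of every $\Delta_l$ and of $\Omega(\cdot)$ for the metric $d_H$. This set has full measure. For $\tau\in\mathcal G$,
\begin{equation}\label{leb}
\limsup_{h\downarrow0}\frac1h\int_\tau^{\tau+4h}\exc(\Omega^{1/l}(t),\Omega(\tau))\,dt\le4\Delta_l(\tau).
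\end{equation}

Let $\mathcal K$ be the separable metric space of nonempty compact subsets of $\R^{n\times m}$, and fix a countable base of open sets of $(0,1)\times\mathcal K$. For a set $O$ of the base and a polytope $F$ with rational vertices, define
\[
E(F,O):=\{\tau\in\mathcal G:(\tau,\Omega(\tau))\in O\text{ and }F\text{ is an excursion set at }\tau\}.
\]
We do not need these sets to be measurable. Enumerate as $(F_j,O_j)_{j\ge1}$ the pairs for which $E(F,O)$ is infinite, and choose inductively \emph{distinct} points $\tau_j\in E(F_j,O_j)$. Let $u^j_{h,s}$ be controls satisfying (E1)--(E3) for $(\tau_j,F_j)$.

Next, enumerate as $(T_j,d_j)_{j\ge1}$ all pairs, formed by a nondegenerate interval $T_j\subset[0,1]$ with rational endpoints and a vector $d_j\in\mathbb Q^m$, for which there is $\e_j>0$ with
\begin{equation}\label{dj}
v+\sigma d_j\in U(t)\qquad\forall t\in T_j,\ \ v\in U(t)\cap\bar B_{\e_j}(\ub(t)),\ \ \sigma\in[0,\e_j].
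\end{equation}
Let $\chi_j$ be the tent function of height $1$ over $T_j$. Both lists are infinite, as one sees by taking $F\ni0$ and $d_j=0$.

\emph{Choice of the parameters.} We decrease $\delta_0$ so that $\delta_0\le\delta$, so that $\|X-\xb\|_\infty\le\delta$ on $\mathcal D$, and so that the endpoints of $X$ and of $X_\gamma$, for $\gamma$ large, lie in the neighborhood of (H5). Fix $k\in\mathbb N$. In what follows, $j$ ranges over $1,\dots,k$.

Choose $\varrho_k=1/l\le1/k$ with $4\Delta_l(\tau_j)<1/k$ for all $j$. By \eqref{lip}, there is $0<\delta_k\le\min\{\delta_0,\varrho_k,\e_1,\dots,\e_k\}$ such that
\[
\|X(c,u)-\xb\|_\infty+\|u-\ub\|_\infty\le\varrho_k/2\quad\text{whenever }\|c-\xb(0)\|\le\delta_k\text{ and }\|u-\ub\|_\infty\le\delta_k .
\]
By (E1) and H\"older's inequality,
\begin{equation}\label{holder}
\|u^j_{h,s}-\ub\|_\infty\le(4h)^\beta\|\dot u^j_{h,s}-\dot{\ub}\|_q .
\end{equation}
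Hence (E3) provides $0<\kappa<\min\{\delta_k,\frac12\}$ such that, for all small $h$, all $s\in[0,2\kappa h^\beta]^k$ and all $\alpha\in[0,\kappa]^k$,
\[
\sum_j\|u^j_{h,s_j}-\ub\|_{1,q}+\sum_j\alpha_j\|\chi_jd_j\|_{1,q}\le\delta_k .
\]
For these parameters, set
\[
u(s,\alpha):=\ub+\sum_j(u^j_{h,s_j}-\ub)+\sum_j\alpha_j\chi_jd_j .
\]
For $h$ small the intervals $[\tau_j,\tau_j+4h]$ are disjoint, so $u(s,0)\in\mathcal W$. Adding the terms $\alpha_j\chi_jd_j$ one at a time and using \eqref{dj}, we get $u(s,\alpha)\in\mathcal W$. Also $\|u(s,\alpha)-\ub\|_{1,q}\le\delta_k$.

Let $\bar y:=(\xb(0),\xb(1))$ and $\bar z:=(\bar y,0,0)$. Consider the compact set
\[
Z:=\big\{z=(c,e,s,\alpha):(c,e)\in S\cap\bar B_\kappa(\bar y),\ s\in[0,\kappa h^\beta]^k,\ \alpha\in[0,\kappa]^k\big\}.
\]
For an arc $x$ and $e\in\R^n$, put
\[
\Psi(x,e):=\Big(\big[(g(x(0),x(1))-g(\bar y)+h^2)^+\big]^2+\|x(1)-e\|^2\Big)^{1/2},
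\]
and let $\mathcal J(z):=\Psi(X(c,u(s,\alpha)),e)$. This function is continuous on $Z$, by (E2) and \eqref{lip}. It is \emph{positive}, since a zero would give an admissible pair in the $\delta$-neighborhood of $(\xb,\ub)$ with cost at most $g(\bar y)-h^2$.

By (E1), (E3) and \eqref{holder}, we have $\|u(0,0)-\ub\|_1=o(h^{1+\beta})$. Since $\beta<1$, it follows from \eqref{lip} that $\mathcal J(\bar z)=o(h^{1+\beta})$. Using also \eqref{leb}, we fix $h=h_k\le1/k$ so small that
\begin{equation}\label{hk}
\mathcal J(\bar z)<\frac{\kappa h^{1+\beta}}k,\qquad\frac1h\int_{\tau_j}^{\tau_j+4h}\exc(\Omega^{\varrho_k}(t),\Omega(\tau_j))\,dt\le\frac1k\quad\forall j.
\end{equation}

For $1/\gamma\le\kappa h^\beta$, let $u^\gamma(s,\alpha)$ be the mean of $u(s',\alpha)$ over $s'\in s+[0,1/\gamma]^k$. This function need not belong to $\mathcal W$, but it is within $\delta_k$ of $\ub$. By (E2), it converges uniformly to $u(s,\alpha)$ as $\gamma\to\infty$. As a map of $(s,\alpha)$ into $\Cc([0,1];\R^m)$, it is continuously differentiable, with
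\begin{equation}\label{du}
\partial_{\alpha_j}u^\gamma=\chi_jd_j,\qquad\partial_{s_j}u^\gamma=\gamma\big(u^j_{h,s_j+1/\gamma}-u^j_{h,s_j}\big)=b_{\tau_j,h}\,v_j,\quad\text{where }v_j(t)\in F_j .
\end{equation}
It is a sum of functions of the single variables, and we extend each of them affinely to negative values.

Put $\mathcal J_\gamma(z):=\Psi(X_\gamma(c,u^\gamma(s,\alpha)),e)$. By Lemma \ref{state}, $\mathcal J_\gamma\to\mathcal J$ uniformly on $Z$. We fix $\gamma=\gamma_k\ge k$ so large that $\mathcal J_\gamma>0$ on $Z$, that $\mathcal J_\gamma(\bar z)<\kappa h^{1+\beta}/k$, and that $\|X_\gamma-X\|_\infty+1/\gamma<\varrho_k/2$ on $\mathcal D$.

\emph{The problems $(P_k)$ and their multipliers.} Consider
\[
(P_k)\colon\quad\text{Minimize }\ \mathcal J_\gamma(z)+\frac1k\Big(\|(c,e)-\bar y\|+h\sum_js_j+\sum_j\alpha_j\Big)\ \text{ over }z\in Z.
\]
A minimizer $z_k=(c_k,e_k,s^k,\alpha^k)$ exists by compactness. Comparison with $\bar z$ shows that the bracket is less than $\kappa h^{1+\beta}$ at $z_k$. So the ball constraint and all the upper bounds on $s$ and $\alpha$ are inactive.

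Let $u_k:=u^\gamma(s^k,\alpha^k)$ and $x_k:=X_\gamma(c_k,u_k)$. Let $\xi_{ik}$, $\zeta_k$, $\omega_k$, $\theta_k$, $\vartheta_{ik}$ and $v_{jk}$ be the corresponding functions. We have $\|x_k-\xb\|_\infty+\|u_k-\ub\|_\infty+1/\gamma<\varrho_k$. The Jacobian of a convolution is a mean of Jacobians, and therefore, a.e.,
\begin{equation}\label{jac}
(\zeta_k,\omega_k)\in\partial^{\varrho_k}_\ell f(t,\xb,\ub),\qquad\theta_k\in\partial^{\varrho_k}_\ell\nabla\Phi(\xb),\qquad\vartheta_{ik}\in\partial^{\varrho_k}_\ell\nabla\psi_i(t,\xb).
\end{equation}

The right-hand side of $(D_\gamma)$ is smooth in $(x,u)$ on $O_\gamma$, with bounded derivatives. Hence the endpoints of its solution are $\Cc^1$ functions of $(c,s,\alpha)$ near $z_k$. For every solution $p$ of \eqref{adj}, the first variations satisfy
\begin{equation}\label{dual}
\ip{p(1)}{\delta x(1)}=\ip{p(0)}{\delta c}+\int_0^1\ip{p}{\omega_k\,\delta u}\,dt .
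\end{equation}
The endpoints of $x_k$ are interior to $C(0)\times C(1)$, so $g$ is Lipschitz around them. As $\mathcal J_\gamma(z_k)>0$, the function $\Psi$ is locally a $\Cc^1$ function of $(g,x(1)-e)$. Its partial derivatives $\lambda_k\ge0$ and $\mu_k\in\R^n$ satisfy
\begin{equation}\label{norm}
\lambda_k^2+\|\mu_k\|^2=1.
\end{equation}

We now apply Fermat's rule to $(P_k)$, together with the sum and chain rules for limiting subgradients of Lipschitz functions \cite[Chapter 10]{RW}. They provide $(a_k^0,a_k^1)\in\partial^Lg(x_k(0),x_k(1))$ with the following property. Let $p_k$ solve \eqref{adj} with $p_k(1)=-\lambda_ka_k^1-\mu_k$. Then, by \eqref{du} and \eqref{dual}, the conditions in the variables $(c,e)$, $\alpha_j$ and $s_j$ read
\begin{gather}
(p_k(0)-\lambda_ka_k^0,\ \mu_k)\in N^L_S(c_k,e_k)+\tfrac1k\bar B,\label{k1}\\
\int_0^1\chi_j\ip{p_k}{\omega_kd_j}\,dt\le\frac1k,\qquad j\le k,\label{k2}\\
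\frac1{h_k}\int_0^1b_{\tau_j,h_k}\ip{p_k}{\omega_kv_{jk}}\,dt\le\frac1k,\qquad j\le k.\label{k3}
\end{gather}

\subsection*{Step 4: Passing to the limit}
We have $(x_k,u_k)\to(\xb,\ub)$ uniformly and $(c_k,e_k)\to\bar y$. The vectors $p_k(1)$ are bounded. Let $m_{ik}$ be as in \eqref{adj}. By Lemmas \ref{state} and \ref{adjoint} and Helly's theorem, we can pass to a subsequence along which:
\begin{itemize}
\item $(\lambda_k,\mu_k,a_k^0,a_k^1)\to(\lambda,\mu,a^0,a^1)$, where $(a^0,a^1)\in\partial^L_\ell g(\bar y)$;
\item $p_k\to\pb\in BV$ boundedly at every point, and $\dot p_k\,dt\to d\pb$ weakly*;
\item $\Lambda_k(t):=\int_0^t\|\dot p_k\|$ converges at every point to a nondecreasing function $\Lambda$;
\item $\gamma_k\xi_{ik}m_{ik}\,dt\to\bar\nu_i$ weakly* as measures;
\item $\xi_{ik}$, $\zeta_k$, $\omega_k$, $\theta_k$, $\vartheta_{ik}$ and $\xi_{ik}\vartheta_{ik}$ converge weakly* in $L^\infty$.
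\end{itemize}

\emph{Conditions $(i)$--$(v)$.} On compact sets where $\psi_i(t,\xb(t))<0$, we have $\gamma_k\xi_{ik}\to0$ uniformly. This gives the support property of $\bar\nu_i$, and shows that the limit of $\xi_{ik}$ vanishes where $i$ is inactive. Passing to the limit in $(D_{\gamma_k})$ and using the uniqueness of the coefficients in $(i)$, we see that this limit is $\bar\xi_i$.

Pointwise closed convex constraints are preserved under weak limits. By \eqref{jac}, the limits $(\bar\zeta,\bar\omega)$, $\bar\theta$ and $\vartheta_i^*$ of $(\zeta_k,\omega_k)$, $\theta_k$ and $\vartheta_{ik}$ are therefore selections of $\partial_\ell f$, $\partial^2_\ell\Phi$ and $\partial^2_\ell\psi_i$. In the same way, for each $\varrho$, the limit $(\bar\xi_i,Y_i)$ of $(\xi_{ik},\xi_{ik}\vartheta_{ik})$ lies a.e.\ in the closed convex cone generated by $\{1\}\times\partial^\varrho_\ell\nabla\psi_i(t,\xb)$. Set $\bar\vartheta_i:=Y_i/\bar\xi_i$ where $\bar\xi_i>0$, and $\bar\vartheta_i:=\vartheta_i^*$ elsewhere. Then $\bar\vartheta_i\in\partial^2_\ell\psi_i(t,\xb)$ and $Y_i=\bar\xi_i\bar\vartheta_i$ a.e. As $p_k\to\pb$ in $L^1$, equation \eqref{adj} gives $(iii)$.

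By Lemma \ref{adjoint}, $\int_0^1\xi_{ik}|m_{ik}|\le K/\gamma_k$. Since $m_{ik}\to\ip{\nabla\psi_i(t,\xb)}{\pb}$ in $L^1$, we obtain $(iv)$. Condition $(v)$ follows from \eqref{k1} and $-\pb(1)=\lambda a^1+\mu$.

If $\lambda=0$, then $\|\pb(1)\|=\|\mu\|=1$ by \eqref{norm}. Thus $\lambda+\|\pb(1)\|>0$, and $(ii)$ is obtained by rescaling $(\lambda,\pb,\bar\nu_i)$ at the end of the proof. If $S=C_0\times\R^n$, then \eqref{k1} gives $\mu=0$, and so $\lambda>0$.

\emph{Condition $(vi)$.} From \eqref{k2}, we get $\int_0^1\chi_j\ip{\bar\omega\tr\pb}{d_j}\,dt\le0$ for all $j$. Let $t\in(0,1)$ be a Lebesgue point of $\bar\omega\tr\pb$ at which (CQ) holds, and let $d\in\mathcal P(t)\cap\mathbb Q^m$. By Lemma \ref{inward}, the pair $(T,d)$ is in our list for every short rational interval $T$ around $t$. Shrinking $T$, we get $\ip{\bar\omega(t)\tr\pb(t)}d\le0$. Now \eqref{polar} gives $(vi)$.

\emph{Condition $(vii)$.} Put $H_F(\tau,p):=\min\{\ip p{\omega v}:\omega\in\Omega(\tau),\ v\in F\}$. This quantity is $M|F|$-Lipschitz in $p$, and it depends continuously on $\Omega(\tau)$ and $F$ for $d_H$. By \eqref{jac},
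\[
\ip{p_k(t)}{\omega_k(t)v_{jk}(t)}\ge H_{F_j}(\tau_j,p_k(t))-K|F_j|\exc(\Omega^{\varrho_k}(t),\Omega(\tau_j)).
\]
We insert this in \eqref{k3} and use \eqref{hk} and $\int b_{\tau_j,h_k}=h_k$. For each $j\le k$, we find $t_{jk}\in[\tau_j,\tau_j+4h_k]$ with
\begin{equation}\label{tjk}
H_{F_j}(\tau_j,p_k(t_{jk}))\le(1+K|F_j|)/k .
\end{equation}
The variation of $p_k$ may concentrate at $\tau_j$, so we cannot replace $p_k(t_{jk})$ by $\pb(\tau_j)$ in the limit. We use the density of the points $\tau_j$ instead.

Let $t\in\mathcal G$ be a continuity point of $\Lambda$ that belongs to none of the finite sets $E(F,O)$. This discards only countably many points of $\mathcal G$. Let $F$ be a rational polytope that is an excursion set at $t$. For each set $O$ of the base containing $(t,\Omega(t))$, the set $E(F,O)$ contains $t$, so it is infinite. Hence there is a sequence of indices $j$ with $F_j=F$ and $(\tau_j,\Omega(\tau_j))\to(t,\Omega(t))$.

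Fix a small $\e>0$ and such an index $j$ with $|\tau_j-t|<\e$. For $k$ large, $\|p_k(t_{jk})-p_k(t)\|\le\Lambda_k(t+\e)-\Lambda_k(t-\e)$. Letting $k\to\infty$ in \eqref{tjk}, we obtain
\[
H_F(\tau_j,\pb(t))\le M|F|\,\big(\Lambda(t+\e)-\Lambda(t-\e)\big).
\]
We pass to the limit along the sequence of indices, and then let $\e\downarrow0$. This gives $H_F(t,\pb(t))\le0$. An arbitrary excursion set at $t$ is a Hausdorff limit of rational polytopes that contain it, and these are excursion sets too. So $(vii)$ holds.

\emph{Condition $(viii)$.} Let $t$ be a regular time at which $(vii)$ holds. The set $A:=\{\omega\tr\pb(t):\omega\in\Omega(t)\}$ is nonempty, compact and convex. Suppose that $A\cap N^L_{U(t)}(\ub(t))=\emptyset$.

Under (U1) or (U2), Lemmas \ref{arc} and \ref{excursion}$(a)$ give an excursion set $F'$ at $t$ with $\ip av\ge\frac12$ on $A\times F'$. This contradicts $(vii)$. Under (U3), the normal cone is convex, and its polar is the closed cone generated by $U(t)-\ub(t)$. Strict separation gives $y_0\in U(t)$ with $\min_{a\in A}\ip a{y_0-\ub(t)}>0$, and Lemma \ref{excursion}$(b)$ again contradicts $(vii)$. This proves the first assertion.

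Assume now that $\Omega(t)=\{\bar\omega(t)\}$ and that $U(t)$ is semialgebraic. Under (U3), the limiting and Fr\'echet cones coincide. Otherwise, let $v\in T_{U(t)}(\ub(t))$. Then $(0,v)$ lies in the closure of the semialgebraic set $\{(\sigma,y):\sigma>0,\ \ub(t)+\sigma y\in U(t)\}$. By the curve selection lemma \cite[Theorem 2.5.5]{BCR}, it is the endpoint of a continuous semialgebraic curve in this set. Semialgebraic functions of one variable are $\Cc^1$ and monotone on a right neighborhood of $0$. So we can parametrize the curve by $\sigma$, and we obtain a semialgebraic arc $\Gamma(\sigma)=\ub(t)+\sigma v+o(\sigma)$ in $U(t)$. The components of $\Gamma'$ are monotone near $0$ as well, and hence $\Gamma'(\sigma)\to v$. By Lemma \ref{excursion}$(a)$, every closed ball of positive radius centered at $v$ is an excursion set at $t$. Then $(vii)$ gives $\ip{\bar\omega(t)\tr\pb(t)}v\le0$. Hence $\bar\omega(t)\tr\pb(t)\in\hat N_{U(t)}(\ub(t))$, and Theorem \ref{main} is proved.\qed

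\section{Examples}\label{sec:ex}

In all the examples $\Phi=0$ and the final state is free. The first one shows how Theorem \ref{main} is used.

\begin{example}
Let $C$ be the unit disc, with $\psi(x)=\frac12(\|x\|^2-1)$, and let $Q$ be the rotation by $\pi/2$. Let $U\subset[-1,1]^2$ be closed, and take
\[
f(t,x,u)=x+\ip{a(t)}uQx,\qquad a(t)=\tfrac13(1,1+t),\qquad x(0)=(1,0),\qquad g=-x_2(1).
\]
The state slides on the circle. We have $x=(\cos\phi,\sin\phi)$, where $\phi(t)=\int_0^t\ip au\in[-1,1]$, and $\bar\xi=1$. The adjoint equation is $d\pb=\dot\phi\,Q\pb\,dt+\xb\,d\bar\nu$. Hence $\ip{\pb}{Q\xb}$ is a.e.\ equal to its final value $\lambda\cos\phi(1)>0$, and $(viii)$ becomes
\[
a(t)\in N^L_U(\ub(t)),\qquad t\in[0,1]\text{ a.e.}
\]

$(a)$ Let $U=\{u\in[-1,1]^2:\min\{u_1,u_2\}\le0\}$. The cone $N^L_U(u)$ meets the open positive quadrant only for $u=(1,0)$ and $u=(0,1)$. So $\ub$ is one of these two constants. Both points maximize $\ip{a(t)}\cdot$ on a fixed neighborhood in $U$, so both are local minimizers. Theorem \ref{main} thus identifies the local minimizers exactly. In contrast, $\conv N^L_U(0)$ is the closed positive quadrant. The control $\ub=0$, which is not a local minimizer, therefore satisfies all the conditions of \cite[Theorem 2.2]{NZ}, with $\lambda=\frac12$, $\pb=(0,\frac12)$ and $\bar\nu=0$.

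$(b)$ Let $U$ be the unit circle. Then (CQ) fails for every control, and \cite{NZ} does not apply. Theorem \ref{main} leaves only $\ub=\pm a/\|a\|$, and the plus sign gives the optimal solution.
\end{example}

The remaining examples show that the restrictions in Theorem \ref{main} are needed. In each of them, $C$ is a large ball and $\xb=0$, so $\bar\xi=0$ and $\bar\nu=0$. Conditions $(ii)$ and $(v)$ force $\lambda>0$.

\begin{example}[In (U2), $o$ cannot be replaced by $O$]
Fix a smooth function $\chi\colon[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $\varrho>0$ and $y\in\R^2\setminus\{0\}$, define
\[
\phi(t,\varrho):=6\pi\sum_{j\ge0}\chi(4^j\varrho^{1/\beta})\,d(4^jt,\mathbb Z),\qquad G(t,y):=y_1\cos\phi(t,\|y\|)+y_2\sin\phi(t,\|y\|),
\]
and put $G(t,0):=0$. We minimize $x(1)$ subject to $\dot x=z$, $x(0)=0$, where
\[
u=(y,z)\in U(t):=\{(y,z)\in\R^2\times\R:\|y\|\le1,\ G(t,y)\le z\le1\}.
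\]

\emph{Regularity.} The function $\phi(\cdot,\varrho)$ is $K\varrho^{-1/\beta}$-Lipschitz. With $\varrho=\|y\|$, we get
\[
|G(t,y)-G(t',y)|\le\varrho\min\{2,K\varrho^{-1/\beta}|t-t'|\}\le K|t-t'|^\beta .
\]
So $U(\cdot)$ is H\"older continuous of exponent $\beta$.

\emph{Normals.} For each $\varrho$, at most one term of the series has a nonzero derivative in $\varrho$, and hence $|\varrho\,\partial_\varrho\phi|\le K$. In polar coordinates $(\varrho,\alpha)$ we have $G=\varrho\cos(\alpha-\phi)$. The radial and angular components of $\nabla_yG$ are
\[
\cos(\alpha-\phi)+\varrho\,\partial_\varrho\phi\,\sin(\alpha-\phi)\qquad\text{and}\qquad-\sin(\alpha-\phi).
\]
Therefore $c\le\|\nabla_yG\|\le L$ for $y\ne0$, with constants $0<c\le1\le L$. At $y=0$, every Fr\'echet subgradient has norm at least $1$, because $\min_{\|y\|=\varrho}G(t,y)=-\varrho$. It follows that $\bar N^L_{U(t)}(0)$ consists of nonnegative multiples of vectors $(a,-1)$ with $c\le\|a\|\le L$. Thus (CQ) holds at all times for $\ub=0$, and $(0,0,-1)\notin\bar N^L_{U(t)}(0)$.

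\emph{Optimality of $\ub=0$.} Let $u=(y,z)\in\mathcal W$ satisfy $\|\dot u\|_q\le1/(4+4L)$. We claim that $z(t)\ge0$ for all $t$. This is clear if $y(t)=0$. Otherwise, put $\varrho:=\|y(t)\|$ and choose $l\ge0$ with $4^{-l-1}<\varrho^{1/\beta}\le4^{-l}$. Let $[i4^{-l},(i+1)4^{-l}]\subset[0,1]$, with $i$ an integer, contain $t$. We compare the series at the left endpoint and at the midpoint of this interval. The terms with $j>l$ vanish at both points. The term $j=l$ changes by $\frac12$, and the terms with $j<l$ change in total by at most $\frac16$. So $\phi(\cdot,\varrho)$ changes by at least $2\pi$, and the interval contains a time $t'$ with $G(t',y(t))=\varrho$. Since $\|u(t)-u(t')\|\le4^{-l\beta}\|\dot u\|_q\le4\varrho\|\dot u\|_q$, we obtain
\[
z(t)\ge G(t',y(t'))-\|u(t)-u(t')\|\ge\varrho-(1+L)\|u(t)-u(t')\|\ge0 .
\]

Thus $(0,0)$ is a $\Cc\times\W^{1,q}$-local minimizer. However, $\pb=-\lambda$ a.e., so $\bar\omega\tr\pb=\lambda(0,0,-1)\notin\bar N^L_{U(t)}(0)$. For $q=2$ all the hypotheses of \cite{NZ} hold. Hence the convex hull in \eqref{old} cannot be deleted under those hypotheses alone.
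\end{example}

In the last two examples, $W\colon[0,1]\to\R$ is continuous and nowhere differentiable. We use the following fact:
\begin{equation}\label{rigid}
\text{if $\sigma$ and $W\circ\sigma$ are locally absolutely continuous on an interval, then $\sigma$ is constant.}
\end{equation}
Indeed, otherwise both are differentiable at an interior point $t$ with $\dot\sigma(t)\ne0$. Every value near $\sigma(t)$ is taken by $\sigma$ at a time near $t$, so $W$ would be differentiable at $\sigma(t)$.

\begin{example}[(CQ) is needed in (U2), and convexity in (U3)]
Let
\[
U(t):=\{(y,y^2\sigma,y^2W(\sigma)):\sigma\in[0,1],\ |t-\sigma|\le y\le1\}.
\]
These sets are compact, contain $0$, and depend on $t$ in a \emph{Lipschitz} manner. We minimize $x(1)$ subject to $\dot x=-\mathbf 1_{[1/4,3/4]}(t)\,u_1$ and $x(0)=0$.

Let $u\in\mathcal W$ satisfy $\|u\|_\infty\le\frac1{10}$. On a component of $\{u_1>0\}$, the parameter $\sigma$ is constant by \eqref{rigid}, and $|t-\sigma|\le u_1(t)$. So the component has length at most $\frac15$, and $u_1$ cannot vanish at both of its endpoints. It must therefore contain $0$ or $1$. Hence $u_1=0$ on $[\frac14,\frac34]$, and $\ub=0$ is a local minimizer.

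At a point of $U(t)$ with $y<1$, the vector $(1,2y\sigma,2yW(\sigma))$ is tangent to $U(t)$. So every element of $\bar N^L_{U(t)}(0)$ has a nonpositive first component. But $\bar\omega\tr\pb=\lambda(1,0,0)$ a.e.\ on $[\frac14,\frac34]$. Thus even \eqref{old} fails.
\end{example}

\begin{example}[A fixed control set]
Let
\[
U:=\{(\sigma,y,y^2W(\sigma)):\sigma\in[0,1],\ |y|\le1\},\qquad\ub(t):=(t,0,0).
\]
The vectors $\pm(0,1,2yW(\sigma))$ are tangent to $U$ when $|y|<1$. So the second component of every element of $N^L_U(\ub(t))$ is zero. By \eqref{rigid}, every control satisfies $\dot u_1=0$ a.e.\ on $\{u_2\ne0\}$. Hence
\begin{equation}\label{stop}
\|\dot u(t)-\dot{\ub}(t)\|\ge1\quad\text{a.e. on }\{u_2\ne0\}.
\end{equation}

$(a)$ \emph{Condition $(viii)$ fails for $q=\infty$.} Minimize $x(1)$ subject to $\dot x=u_2$ and $x(0)=0$. By \eqref{stop}, $\|\dot u-\dot{\ub}\|_\infty<1$ forces $u_2=0$. So $(0,\ub)$ is a $\Cc\times\W^{1,\infty}$-local minimizer. But $\bar\omega\tr\pb=-\lambda(0,1,0)$ is not even in $\conv N^L_U(\ub(t))$.

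$(b)$ \emph{For nonsmooth $f$, one cannot take $\omega=\bar\omega(t)$ in $(viii)$, nor drop \textnormal{(CQ)} in $(vi)$.} Let $1<q<\infty$, and minimize $x_2(1)$ subject to
\[
\dot x_1=0,\qquad\dot x_2=2|u_2-x_1|-x_1,\qquad x(0)\in[-1,1]\times\{0\}.
\]
If $\|\dot u-\dot{\ub}\|_q^q\le\frac12$, then by \eqref{stop} we have $u_2=0$ on a set of measure at least $\frac12$. Hence $x_2(1)\ge|x_1|-x_1\ge0$, and $(0,\ub)$ is a local minimizer.

A selection of the generalized Jacobian of $f_2$ in $(x_1,u_2)$ has the form $(-2a(t)-1,\,2a(t))$ with $|a|\le1$. Conditions $(iii)$ and $(v)$ give $\pb_2=-\lambda$, $d\pb_1=-\lambda(2a+1)\,dt$ and $\pb_1(0)=\pb_1(1)=0$. So $\int_0^1a=-\frac12$. Consequently, $\bar\omega\tr\pb=(0,-2\lambda a,0)$ lies outside $\conv N^L_U(\ub(t))$ on a set of positive measure.
\end{example}

\end{document}
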